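# How Far Can Side Constraints Shorten the Bertsimas & Sim Decomposition?

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a binary program with several uncertainty budgets on disjoint sets of variables, where budget $l$ allows $\Gamma_l$ out of $n_l$ coefficients to deviate. It can be solved exactly by $\prod_l(n_l-\Gamma_l+2)$ calls to a nominal solver. We ask whether fewer calls suffice if the calls may carry additional constraints, the feasible region being accessible only through the solver.

If all coefficients in the calls are non-negative, the answer is essentially no, even for adaptive randomized algorithms. Suppose that $\gamma_l=\min\{\Gamma_l,n_l-\Gamma_l\}$ is at least a large constant times $\log^2n_l$. Then the product is optimal up to a factor $O(\log\log n_l)$ per budget for polynomially many constraints, and up to $O(\log n_l)$ for as many as $2^{\Omega(\gamma_l/\log n_l)}$ constraints.

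Negative coefficients change the answer. A randomized algorithm replaces each factor by $O(\Gamma_l)$, using $O(n_l/\Gamma_l)$ constraints per budget and one auxiliary variable per budget in the objective. For mixed-binary problems with a fixed number of robust constraints, its trade-off is optimal up to $\min_l n_l/\Gamma_l$ constraints per call. Beyond that range we prove only a square-root lower bound, for a single budget.

## 1. Introduction and Motivation

In the model of [Bertsimas and Sim(2003)], at most $\Gamma$ out of $n$ uncertain coefficients deviate from their nominal values. There are three standard exact methods for the resulting robust problems, and each consumes a different resource.

- *Dualization* solves one problem with $n+1$ auxiliary continuous variables.
- *Cutting planes* need no such variables, but may generate up to $\binom n\Gamma$ constraints. See [Fischetti and Monaci(2012)] for a computational comparison with dualization.
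- *Decomposition* keeps the nominal structure, but calls the nominal solver about $n$ times.

Decomposition was extended to uncertain constraints in [Goetzmann et al.(2012)] and [Álvarez-Miranda et al.(2013)]. The latter paper treats $K$ budgets in the objective and $L$ robust knapsack constraints, on disjoint sets of variables, by solving

$$\prod_{l=1}^{K+L}(n_l-\Gamma_l+2) \tag{1}$$

nominal problems. The number of problems for one budget was halved in [Lee and Kwon(2014)], and the list of thresholds is filtered further in [Büsing et al.(2023)].

The nominal solver behind (1) already accepts knapsack constraints. It is therefore natural to give it more of them, in the hope that a moderate number of cuts or dual variables will remove most of the calls.

The lower bounds that we know do not address this possibility. [Buchheim(2020)] considers general uncertainty sets and a solver that accepts only a new objective. The preprint [arXiv:2612.32152] bounds the size of fixed lists of dual parameters in a min-max-min model. Relaxation complexity [Kaibel and Weltge(2015)] counts the inequalities of a single formulation. Here we have to rule out every adaptive combination of many formulations, whose constraints need not even be valid inequalities.

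**Our Contribution** Let $\gamma=\min\{\Gamma,n-\Gamma\}$. Call a nominal problem *monotone* if the original variables have non-negative coefficients in it. All three methods above use monotone problems only.

Our main result (Theorem 1) shows that they cannot be usefully combined in the worst case. Suppose that each call is monotone and has $q$ constraints and $p$ auxiliary variables. If $(p+1)\log(nq)$ is below a small constant times $\gamma/\log n$ for every budget, then (1) is optimal up to a factor $O(\log((p+1)\log(nq)))$ per budget.

For one robust constraint with $\gamma\ge C\log^2n$, this is an all-or-nothing statement. With $2^{\Omega(\gamma/\log n)}$ constraints per call, $\Omega((n-\Gamma)/\log n)$ calls are still needed. With $2^{O(\gamma\log n)}$ constraints, one call suffices.

We then show that monotonicity is the obstacle. With coefficients of both signs, $O(n/\Gamma)$ constraints per budget reduce its factor in (1) to $O(\Gamma)$, by a randomized algorithm (Theorem 2). For $\Gamma=\sqrt n$ the factor drops from about $n$ to $O(\sqrt n)$. For $\Gamma=\log^3n$ it becomes polylogarithmic. Theorem 3 gives lower bounds for coefficients of both signs when the problem may contain continuous variables with certain coefficients. They match Theorem 2 for a fixed number of robust constraints and $q\le n/\Gamma$, and leave a gap for larger $q$.

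All lower bounds are unconditional. They concern exact algorithms that see the feasible region only through the solver, and say nothing about algorithms that tolerate small violations or exploit a particular feasible region.

## 2. Main Results

Let the binary variables be partitioned into blocks $\mathbf y^1,\dots,\mathbf y^{K+L}$. Block $l$ has nominal coefficients $\mathbf b^l\ge0$. Exactly $n_l$ of them are uncertain, and any number of further coefficients are certain.

When only one block is discussed we drop the index $l$. Order its deviations as $\delta_1\ge\dots\ge\delta_n>0$, and put $\delta_{n+1}=0$. For $\Gamma\in\{1,\dots,n\}$, the protection function $\beta(\mathbf y)$ is the sum of the $\Gamma$ largest numbers $\delta_jy_j$. The *load* of the block is $F(\mathbf y)=\mathbf b^\top\mathbf y+\beta(\mathbf y)$. The robust problem is

$$\min\Big\{\sum_{l\le K}F^l(\mathbf y^l)\ \Big|\ F^l(\mathbf y^l)\le B^l\ \ \forall l>K,\ \ \mathbf y\in\Psi\Big\}, \tag{RP}$$

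where $\Psi$ is an arbitrary set of binary vectors. The bound (1) rests on the identity

$$\beta(\mathbf y)=\min_{r\in\{\Gamma,\dots,n+1\}}\varphi_r(\mathbf y),\qquad \varphi_r(\mathbf y)=\Gamma\delta_r+\sum_{j<r}(\delta_j-\delta_r)y_j . \tag{2}$$

The minimum is attained at the index of the $\Gamma$-th selected uncertain item, or at $n+1$ if there is no such item. Certain coefficients contribute no threshold.

A *$(q,p)$-algorithm*, with $q\ge1$ and $p\ge0$, knows all data except $\Psi$. It may call a solver for problems

$$\min\big\{\mathbf w^\top\mathbf y+\mathbf u^\top\mathbf v\ \big|\ A\mathbf y+E\mathbf v\le\mathbf e,\ \ y_j=1\ \forall j\in J,\ \ \mathbf y\in\Psi,\ \mathbf v\in\mathbb R^p\big\} \tag{NP}$$

with at most $q$ rows. The solver returns some optimal solution, or reports infeasibility or unboundedness.

The algorithm chooses $\mathbf w,\mathbf u,A,E,\mathbf e,J$ adaptively, and may use randomness and unlimited computation. For every $\Psi$ it must determine the optimal value of (RP), or its infeasibility, with probability at least $2/3$. It is *monotone* if always $\mathbf w\ge0$ and $A\ge0$; the signs in $\mathbf u$ and $E$ are free. Any set of variables can be fixed to zero by one row, so monotone algorithms may branch on variables.

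We first reduce lower bounds to a covering question, by the usual adversary argument. A *system* is a set of linear inequalities in the original variables, possibly with some binary variables fixed to one.

**Lemma 1** *Let $\Psi_0$ be a set in which every point violates a constraint of* (RP) *or has objective value larger than $B^*$. Let $\mu$ be a finitely supported distribution on points that satisfy the robust constraints and have objective value $B^*$. Put $Q=(q+1)^{p+1}$. Suppose that every system of $Q$ inequalities without a solution in $\Psi_0$ is satisfied with $\mu$-probability at most $\alpha$. Then every $(q,p)$-algorithm needs at least $1/(3\alpha)$ calls. For monotone algorithms, it suffices to consider systems with non-negative coefficients.*

*Proof.* Draw $\mathbf x$ from $\mu$ and compare the instances $\Psi_0$ and $\Psi_0\cup\{\mathbf x\}$. On the second one, let the solver give the same answer as on the first whenever that answer is correct. A call *detects* $\mathbf x$ if $\mathbf x$ has a strictly smaller value in (NP) than the optimum over $\Psi_0$, where infeasibility counts as $+\infty$.

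Fix a call that detects some point. Choose a real number $z$ below the optimum over $\Psi_0$ and not below the value of any detected point. Add the row $\mathbf w^\top\mathbf y+\mathbf u^\top\mathbf v\le z$ and project out $\mathbf v$.

The projection is described by non-negative combinations of the $q+1$ rows, one for each extreme ray of the projection cone. Each ray is determined by its support, which has at most $p+1$ elements. We obtain a system of at most $Q$ inequalities, with non-negative coefficients in the monotone case. It contains all detected points and no point of $\Psi_0$. Hence the call detects $\mathbf x$ with probability at most $\alpha$.

With the same random choices, the two runs agree until a call detects $\mathbf x$. The correct outputs differ, so the runs must differ with probability at least $1/3$. A union bound over the calls of the run on $\Psi_0$ completes the proof. ∎

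The next lemma is a biased version of the satisfiability coding lemma of [Paturi et al.(1999)], and we follow their proof.

**Lemma 2** *Let $|U|=4m$, $m\le a<2m$ and $\omega\ge1$. Let $\mathcal Z$ be a family of $a$-subsets of $U$. Suppose that for every $S\in\mathcal Z$ there are at least $m$ items $i\notin S$ for which some subset of $S\cup\{i\}$ of size at most $\omega$ is contained in no member of $\mathcal Z$. Then*

$$|\mathcal Z|\le5m\,e^{-m/(4\omega)}\binom{4m}{a}.$$

*Proof.* Put $\pi=a/(4m)\ge1/4$. Build a random set by scanning $U$ in random order. An item is *skipped* if the current set together with that item lies in no member of $\mathcal Z$. Otherwise it is added with probability $\pi$.

For a given order, a set $S\in\mathcal Z$ is produced with probability $\pi^a(1-\pi)^{4m-a-f}$, where $f$ items are skipped on the way to $S$. Each of the $m$ items in the hypothesis belongs to its subset, and is skipped if it comes last in that subset. Thus the mean of $f$ is at least $m/\omega$.

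By Jensen's inequality, $S$ is produced with probability at least $\pi^a(1-\pi)^{4m-a}e^{m/(4\omega)}$. These probabilities sum to at most one. Finally, $\binom{4m}a\pi^a(1-\pi)^{4m-a}\ge1/(4m+1)$, because $a$ is a mode of this binomial distribution. ∎

We now construct a hard block. Its feasible points fall into $\Theta(n-\Gamma)$ classes, each with its own optimal threshold in (2). A non-negative row that cuts off an infeasible neighbour of such a point has either many or few large coefficients. In the first case it soon cuts off the classes with smaller threshold index as well. In the second case Lemma 2 applies.

**Lemma 3** *Let $n\ge3$, $h=\lceil8\ln(nQ)\rceil$ and $m=16h\lceil\ln n\rceil$, and suppose that $\min\{\Gamma,n-\Gamma\}\ge3m$. There exist a load $F$ with $n$ uncertain and $O(n^4)$ certain coefficients, a bound $B$, and a distribution $\mu$ on binary vectors with $F=B$, that have the following property.*

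*If all binary solutions of $Q$ inequalities with non-negative coefficients satisfy $F\le B$, then these inequalities hold with $\mu$-probability $O(\ln m/(n-\Gamma))$.*

*All data are rational numbers with $O(n\log n)$ bits.*

*Proof.* We identify binary vectors with sets of items.

*The data.* The uncertain items $1,\dots,n$ have nominal coefficient zero. Let $I$ consist of the first $\Gamma-2m-1$ of them. The following items form

$$G=\Big\lfloor\frac{n-\Gamma+2m+1}{5m+1}\Big\rfloor$$

consecutive groups. Group $g$ consists of a set $U_g$ of $4m$ items, followed by a set $V_g$ of $m+1$ items. Left-over items are not used. We have $G\ge1$ and $(n-\Gamma)/12\le Gm\le n$.

Put $W=32m^2n$ and $\Lambda=2nW$. Let $\delta_i=1-\eta_i$ with $\eta_i=\Lambda^{i-n-1}$, except that all items of $U_g$ receive the value of the last item of $U_g$. For $S\subseteq U_g$ define

$$Y_g(S)=I\cup S\cup V_g\cup\bigcup_{g'>g}(U_{g'}\cup V_{g'}).$$

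A *class* is a pair $c=(g,a)$ with $m\le a<2m$, so there are $Gm$ classes. If $|S|=a$, the $\Gamma$-th item $r$ of $Y_g(S)$ is the $(2m+1-a)$-th item of $V_g$. Hence

$$\beta(Y_g(S))=\Gamma-D_c,$$

where $D_c\ge\eta_r$ does not depend on $S$. If one more item $i\in U_g$ is added, the $\Gamma$-th item becomes $r-1\in V_g$. Therefore

$$\beta(Y_g(S\cup\{i\}))\ge\Gamma-\frac{n\eta_r}{\Lambda}>\Gamma-\frac{D_c}{W+1}. \tag{3}$$

For each class $c$ we add a set $T_c$ of $2W$ certain items, called *fillers*, each with coefficient $\tau_c=D_c/(W+1)$. Finally, let $B=\Gamma+(W-1)\sum_c\tau_c$.

*The distribution.* Make the following choices, independently for different groups and classes.

- Order each $U_g$ uniformly at random. For $c=(g,a)$, let $S_c$ consist of the first $a$ items of $U_g$.
- For each $c$, choose a uniform $W$-subset $O_c\subseteq T_c$ and a uniform item $t_c\in O_c$. Put $R=\bigcup_c(O_c\setminus\{t_c\})$.

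For $c=(g,a)$ and $i\in U_g\setminus S_c$ define

$$X_c=Y_g(S_c)\cup R\cup T_c,\qquad Z_{c,i}=Y_g(S_c\cup\{i\})\cup R\cup\{t_c\}.$$

Then $F(X_c)=B$, and $F(Z_{c,i})>B$ by (3). Let $\mu$ be the distribution of $X_c$ for a uniformly random class $c$.

Fix $Q$ rows as in the statement, and call a set *accepted* if it satisfies them. Subsets of accepted sets are accepted. It suffices to prove that the expected number of accepted sets $X_c$ is $O(\ln m)$.

Write $A_j(u)$ for the coefficient of item $u$ in row $j$. Let $j(c,i)$ be the first row violated by $Z_{c,i}$, and put

$$H_j^c=\{u\in U_g\mid A_j(u)\ge A_j(t_c)\},\qquad H(c,i)=H^c_{j(c,i)} .$$

*Regular classes.* Call $c$ *regular* if the following two conditions hold.

- (R1) For every $i\in U_g\setminus S_c$ and $j=j(c,i)$, at least $2m$ fillers $t\in T_c\setminus O_c$ have $A_j(t)\ge A_j(t_c)$.
- (R2) For every row $j$ with $|H_j^c|\ge h$, we have $|H_j^c\setminus S_c|\ge|H_j^c|/4$.

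We use the bound of [Hoeffding(1963)] for sampling without replacement: a uniformly random subset of given density at most $1/2$ contains more than three quarters of a fixed $k$-set with probability at most $e^{-k/8}$. Since $S_c$ is independent of the fillers, (R2) fails with probability at most $Qe^{-h/8}\le1/n$.

For (R1), fix in each row $8m$ fillers of $T_c$ with largest coefficients. Except with probability $Qe^{-m}\le1/n$, each of these $Q$ sets has at least $2m$ elements outside $O_c$.

Next, condition on everything except the position of $t_c$ within $O_c$. This determines the sets $Z_{c,i}$, and hence the rows $j(c,i)$. The probability that $t_c$ is among the $8m$ fixed fillers of one of these at most $4m$ rows is at most $32m^2/W=1/n$. If neither exception occurs, (R1) holds.

Thus a class is irregular with probability at most $3/n$, and the expected number of irregular classes is at most $3$.

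*Two observations.* From now on we condition on all the $O_c$ and $t_c$. Regularity of $c$, acceptance of $X_c$ and the sets $H(c,i)$ then depend only on $S_c$.

**(A)** Let $i,u$ be distinct items of $U_g\setminus S_c$. If an accepted set contains $R\cup Y_g(S_c\cup\{i,u\})$, then $u\notin H(c,i)$.

Indeed, replacing $t_c$ by $u$ in $Z_{c,i}$ gives a subset of the accepted set. This replacement must strictly decrease the value of row $j(c,i)$.

**(B)** Let $\omega\ge1$. With probability at least $1-5me^{-m/(4\omega)}$, it is not the case that $X_c$ is accepted, $c$ is regular, and $|H(c,i)|\le\omega$ for at least $m$ items $i$.

To see this, let $\mathcal Z$ be the family of values of $S_c$ for which all three properties hold. Take $S_c\in\mathcal Z$ and $i\notin S_c$. Suppose that some $S'\in\mathcal Z$ contains $(S_c\cup\{i\})\cap H(c,i)$.

Pass from $Z_{c,i}$ to $Y_g(S')\cup R\cup T_c$, and put $j=j(c,i)$. We remove at most $2m$ items, each with coefficient below $A_j(t_c)$. By (R1), we add at least $2m$ fillers with coefficient at least $A_j(t_c)$. So row $j$ remains violated, which contradicts $S'\in\mathcal Z$. Hence no member of $\mathcal Z$ contains $(S_c\cup\{i\})\cap H(c,i)$, and Lemma 2 gives (B).

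*Counting the accepted classes.* Let $g^*$ be the first group for which some set $Y_{g^*}(S)\cup R\cup T_{(g^*,a)}$ with $|S|=a$ is accepted. If there is none, no $X_c$ is accepted. The index $g^*$ depends only on the fillers, and no $X_c$ from an earlier group is accepted.

Let $c=(g,a)$ be regular with $g>g^*$. The accepted set from group $g^*$ contains $R\cup Y_g(U_g)$. By (A), $H(c,i)\setminus S_c\subseteq\{i\}$ for all $i$. Since $h\ge8$, condition (R2) gives $|H(c,i)|<h$ for all $i$. By (B), the probability that $c$ is regular and $X_c$ is accepted is at most

$$5me^{-m/(4h)}\le5n^{-3}\le1/n .$$

All groups after $g^*$ together therefore contribute at most $1$ to the expected number of regular accepted classes.

It remains to consider group $g^*$. Put $\omega=m/(12\ln m)$. Since $m\le n$, we have $\omega\ge h\ge8$. By (B), the regular accepted classes of this group that have at least $m$ items with $|H(c,i)|\le\omega$ contribute at most $m\cdot5m\cdot m^{-3}\le1$. Call the remaining regular accepted classes of the group *wide*.

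Suppose that $c=(g^*,a)$ is wide, and condition on the first $a$ items in the order of $U_{g^*}$. More than $2m$ items lie outside $S_c$, so more than $m$ of them have $|H(c,i)|>\omega$. With probability at least $1/4$, the next item $i$ in the order is one of these. By (R2),

$$|H(c,i)\setminus(S_c\cup\{i\})|\ge\omega/4-1\ge\omega/8 .$$

Put $k=\lceil32m/\omega\rceil=O(\ln m)$. One of the following $k$ items in the order belongs to this set with probability at least $1-(1-\omega/(32m))^k\ge1/2$. In that case (A) shows that no $X_{(g^*,a')}$ with $a'>a+k$ is accepted. Consequently,

$$\Pr[c\text{ is wide}]\le8\Pr\big[c\text{ is wide, and no }X_{(g^*,a')}\text{ with }a'>a+k\text{ is accepted}\big].$$

For any outcome, the event on the right holds for at most $k+1$ values of $a$. So the expected number of wide classes is at most $8(k+1)$.

In total, the expected number of accepted sets $X_c$ is at most $5+8(k+1)=O(\ln m)$. Dividing by $Gm\ge(n-\Gamma)/12$ completes the proof. ∎

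With negative coefficients, selecting an item can switch a row off. This lets a single nominal problem try many thresholds at once. The idea of isolating one element of an unknown small set by random sampling is familiar from color-coding [Alon et al.(1995)].

**Lemma 4** *Let $q'\ge2$ be an integer and $k=\max\{2\Gamma,\lceil(n-\Gamma+1)/(q'-1)\rceil\}$. One can sample in polynomial time at most $q'$ affine functions $\psi_r$ such that $\max_r\psi_r(\mathbf y)\ge\beta(\mathbf y)$ for all binary $\mathbf y$. For each fixed $\mathbf y$, equality holds with probability at least $1/(2k)$.*

*Proof.* Split $\{\Gamma,\dots,n\}$ into at most $q'-1$ intervals of length at most $k$. Independently choose at most one index from each interval, each index with probability $1/k$. Let $R$ be the set of chosen indices.

Put $M=\Gamma\delta_1+\sum_j\delta_j$, and read $y_{n+1}$ as $1$. For $r\in R\cup\{n+1\}$ define

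$$\psi_r(\mathbf y)=\varphi_r(\mathbf y)-M\Big(1-y_r+\sum_{j\in R,\ j<r}y_j\Big).$$

The expression in parentheses is a non-negative integer. It vanishes for exactly one index $r^*$, namely the first $r\in R\cup\{n+1\}$ with $y_r=1$. All other functions $\psi_r$ are non-positive at $\mathbf y$. By (2),

$$\max_r\psi_r(\mathbf y)=\varphi_{r^*}(\mathbf y)\ge\beta(\mathbf y).$$

Suppose that $\mathbf y$ selects at least $\Gamma$ uncertain items. Equality holds if $R$ contains the $\Gamma$-th of them and none of the previous ones. This has probability at least $\frac1k(1-\frac{\Gamma-1}k)\ge\frac1{2k}$.

Otherwise, equality holds if $R$ contains no selected item, which has probability at least $1/2$. ∎

## 3. General Result

We now return to $K+L$ budgets. Throughout this section,

$$\gamma_l=\min\{\Gamma_l,n_l-\Gamma_l\},\qquad\lambda_l=(p+1)\ln\big(n_l(q+1)\big).$$

**Theorem 1** *There are absolute constants $C_0,C_1$ with the following property. Suppose that $n_l\ge3$ and $\gamma_l\ge C_0\lambda_l\ln n_l$ for all $l$. Then there are data for* (RP) *on which every monotone $(q,p)$-algorithm needs, for some $\Psi$, at least*

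$$\frac13\prod_{l=1}^{K+L}\frac{n_l-\Gamma_l}{C_1\ln\lambda_l}$$

*calls. All variables are binary, block $l$ has $O(n_l^4)$ certain coefficients, and the data have polynomial encoding length.*

*Proof.* Put $Q=(q+1)^{p+1}$, so that $\ln(n_lQ)\le\lambda_l$. For large $C_0$, Lemma 3 applies to every block, with $\ln m=O(\ln\lambda_l)$. It gives a load $F^l$, a bound $B^l$ and a distribution $\mu_l$.

Scale the data of every block to integers. Then scale the objective blocks $l=K-1,\dots,1$, in this order, so that for binary $\mathbf y^l$,

$$F^l(\mathbf y^l)>B^l\quad\Longrightarrow\quad F^l(\mathbf y^l)>B^l+B^{l+1}+\dots+B^K . \tag{4}$$

Let $B^*=\sum_{l\le K}B^l$, and let $\mu$ be the product of the $\mu_l$. Let $\Psi_0$ consist of all binary vectors that violate a robust constraint or have objective value larger than $B^*$.

Consider a system of $Q$ non-negative inequalities with no solution in $\Psi_0$. We may assume that it fixes no variables. Indeed, substitute the fixed values into the rows and then release those variables. This only adds solutions. None of them lies in $\Psi_0$, because $\Psi_0$ is closed under changing zeros to ones.

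Fix $l$, and fix vectors $\mathbf x^1,\dots,\mathbf x^{l-1}$ in the supports of $\mu_1,\dots,\mu_{l-1}$. Substitute them into the system and set all blocks after $l$ to zero. This leaves $Q$ non-negative inequalities in block $l$.

Every binary solution $\mathbf y^l$ of these inequalities satisfies $F^l(\mathbf y^l)\le B^l$. For $l>K$, the opposite would violate a robust constraint. For $l\le K$, the earlier blocks have loads exactly $B^1,\dots,B^{l-1}$, so by (4) the opposite would give an objective value above $B^*$. By Lemma 3, a sample from $\mu_l$ satisfies these inequalities with probability at most $C_1\ln\lambda_l/(n_l-\Gamma_l)$.

If $\mathbf x$ satisfies the system, then so does $(\mathbf x^1,\dots,\mathbf x^l,\mathbf 0,\dots,\mathbf 0)$ for every $l$, since the coefficients are non-negative. Revealing the blocks one at a time shows that $\mathbf x$ satisfies the system with probability at most $\prod_lC_1\ln\lambda_l/(n_l-\Gamma_l)$. Lemma 1 completes the proof. ∎

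The algorithm behind (1) is a monotone $(\max\{L,1\},0)$-algorithm. Theorem 1 thus determines the monotone complexity up to a factor $O(\ln\lambda_l)$ per budget, whenever $q\ge L$ and its hypothesis holds. The next theorem shows that the conclusion fails without monotonicity.

**Theorem 2** *Let $q_l\ge2$ be integers, and put $k_l=\max\{2\Gamma_l,\lceil(n_l-\Gamma_l+1)/(q_l-1)\rceil\}$. Problem* (RP) *can be solved by a randomized $(\sum_lq_l,K)$-algorithm with $2\prod_l(2k_l)$ calls. Every solution that it returns is robust feasible. In particular, $q_l=\lceil n_l/(2\Gamma_l)\rceil+1$ rows per budget give*

$$2\prod_{l=1}^{K+L}(4\Gamma_l)$$

*calls.*

*Proof.* For each call, apply Lemma 4 independently to every block. For each sampled function $\psi^l_r$ impose

$$(\mathbf b^l)^\top\mathbf y^l+\psi^l_r(\mathbf y^l)\le v_l\quad\text{if }l\le K,\qquad\quad(\mathbf b^l)^\top\mathbf y^l+\psi^l_r(\mathbf y^l)\le B^l\quad\text{if }l>K,$$

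and minimize $\sum_{l\le K}v_l$ over $\Psi$. Every solution of this problem is robust feasible, and its value is at least its robust objective value.

For a fixed optimal solution of (RP), equality in Lemma 4 holds in all blocks with probability at least $\prod_l(2k_l)^{-1}$. The call then returns an optimal solution. Hence the best solution over all calls is optimal with probability at least $1-e^{-2}>2/3$. ∎

Both (1) and Theorem 2 remain valid if the variables with certain coefficients are continuous. We close with lower bounds for that setting, without any restriction on signs. Here $\Psi$ is a finite union of polytopes, and Lemma 1 holds with the same proof.

We use the following theorem of [Kane(2014)]. Let $P\subseteq\{0,1\}^k$ be the set of binary solutions of $N\ge2$ linear inequalities. Then a uniformly random point of the cube has, in expectation, $O(\sqrt{k\ln N})$ neighbours whose membership in $P$ differs from its own.

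**Theorem 3** *Let $K=0$, and allow each block to contain one bounded continuous variable with a certain coefficient. There is an absolute constant $C_2$ such that, for suitable rational data:*

*(a) every $(q,0)$-algorithm needs at least $\frac13\prod_{l=1}^L\dfrac{n_l-\Gamma_l+1}{C_2Lq}$ calls;*

*(b) if $L=1$, every $(q,p)$-algorithm needs at least $\sqrt{\gamma_1/\lambda_1}\,/C_2$ calls.*

*Proof.* The uncertain items have nominal coefficient zero, the continuous variable $s_l$ has coefficient one, and $B^l=\Gamma_l$. We count the fixing of variables to one as a single additional row.

(a) In block $l$, the first $\Gamma_l-1$ items have deviation $1$ and are selected in all points under consideration. The other $k_l=n_l-\Gamma_l+1$ items have deviations $1>d_{l,1}>\dots>d_{l,k_l}>0$. For now, take these to be linearly independent over $\mathbb Q$.

To sample from $\mu$, choose $r_l$ uniformly in $\{1,\dots,k_l\}$, independently for each block. Among these $k_l$ items, select item $r_l$, no earlier item, and each later item with probability $1/2$. Put $s_l=s_l^*(\mathbf y)=1-d_{l,r_l}$, so that every constraint is tight.

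We first show that, for every affine map $\mathbf f$ with values in $\mathbb R^L$,

$$\Pr[\mathbf f(\mathbf y)=\mathbf s^*(\mathbf y)]\le\frac{(CL^2)^L}{\prod_lk_l} \tag{5}$$

for an absolute constant $C$.

Write $\mathbf 1-\mathbf f(\mathbf y)=\mathbf f_0+\sum_{l,i}\mathbf f_{l,i}\,y_{l,i}$. Let $\rho_l(r)$ be the dimension over $\mathbb Q$ of the span of the vectors $\mathbf f_{l,i}$ with $i>r$. Given $(r_1,\dots,r_L)$, equality has probability at most $2^{-t}$, where $t=\max_l\rho_l(r_l)$. To see this, fix all random bits except $t$ whose vectors are independent; at most one assignment of these bits gives equality. This argument goes back to [Odlyzko(1988)].

Now fix $t$, and let $r_l^0$ be the least index with $\rho_l(r_l^0)\le t$. Consider all points with $\rho_l(r_l)\le t$ for every $l$. They select no item before $r_l^0$ among the $k_l$ items of block $l$. So their values $\mathbf 1-\mathbf f(\mathbf y)$ lie in one $\mathbb Q$-space of dimension at most $1+L(t+1)\le L(t+2)$.

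By the independence of the deviations, equality is possible for at most $L(t+2)$ values of each $r_l$ among these points. Summing over $t$ gives

$$\sum_{t\ge0}2^{-t}\big(L(t+2)\big)^L\le(CL^2)^L,$$

which proves (5).

On each subset of the finite support of $\mu$, the affine maps form a closed linear space. Hence (5) remains true after a small perturbation that makes the deviations rational. For the same reason, there is $\varepsilon>0$ such that (5) remains true when equality is replaced by agreement within $L\varepsilon$ in each coordinate. We also take $L\varepsilon$ smaller than $1$ and than every $1-d_{l,r}$.

Let $\Psi_0$ consist of the points with $\mathbf s\in[0,2]^L$ that violate some constraint by at least $\varepsilon$. Consider $q+2$ rows that have no solution in $\Psi_0$ and are satisfied by $(\mathbf y,\mathbf s^*(\mathbf y))$.

For this $\mathbf y$, maximize $\sum_ls_l$ over the solutions in $[0,2]^L$, and take an optimal vertex. Its coordinates are below $s_l^*+\varepsilon$, and their sum is at least $\sum_ls^*_l$. So it agrees with $\mathbf s^*$ within $L\varepsilon$ and lies in the interior of the box. It is therefore determined by $L$ of the rows, as an affine function of $\mathbf y$.

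There are at most $\binom{q+2}L\le(3eq/L)^L$ such functions. By (5), the rows are satisfied with probability at most $(3eCLq)^L/\prod_lk_l$. Lemma 1 gives (a).

(b) Let $k$ be the largest even integer not exceeding $\gamma_1$. We may assume that $k\ge2$. We use

- $\Gamma_1-k$ items of deviation $1$, always selected;
- $k$ free items of deviation $1$, described by $\mathbf x\in\{0,1\}^k$;
- $k$ items of deviations $1-i/(2k)$ for $i=1,\dots,k$, always selected.

Other items are never selected. If $\mathbf x$ has $a=|\mathbf x|$ ones, the robust constraint reads

$$s\le D(a),\qquad D(a)=\sum_{i=1}^{k-a}\frac i{2k}.$$

Let $\tilde D$ be the piecewise linear interpolation of $D$ at the even integers. It is the maximum of $k/2$ affine functions, and $\tilde D(a)=D(a)+1/(4k)$ for odd $a$.

Let $\mu$ choose $\mathbf x$ uniformly among the vectors of even weight, with $s=D(|\mathbf x|)$. Let $\Psi_0$ be given by $D(|\mathbf x|)+1/(4k)\le s\le k$.

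Take a system as in Lemma 1, add the conditions $\tilde D(|\mathbf x|)\le s\le k$, and eliminate $s$. This gives at most $(Q+k+2)^2$ inequalities in $\mathbf x$. Their set $P$ of binary solutions contains every $\mathbf x$ whose point in the support of $\mu$ satisfies the system. It contains no vector of odd weight.

Thus all $k$ neighbours of a point of $P$ lie outside $P$. Kane's theorem gives $k|P|/2^k=O(\sqrt{k\lambda_1})$. So the system is satisfied with probability $O(\sqrt{\lambda_1/k})$, and Lemma 1 gives (b). ∎

Suppose that $K=0$, that $L$ is fixed, and that $L\le q\le\min_ln_l/\Gamma_l$. Then the optimal number of calls of a $(q,0)$-algorithm for mixed-binary problems is

$$\Theta\Big(\prod_{l=1}^L\frac{n_l-\Gamma_l+1}{q}\Big).$$

The lower bound is Theorem 3(a). The upper bound follows from (1) if $q<2L$, and from Theorem 2 with $q_l=\lfloor q/L\rfloor$ otherwise.

For larger $q$ we have not determined the complexity with coefficients of both signs. With one robust constraint and polynomially many rows, at least $\lceil n/(2\Gamma)\rceil+1$ of them, it lies between $\Omega(\sqrt{\gamma/\log n})$ and $O(\gamma+1)$. We do not know whether it must grow exponentially with the number of budgets in this range, as it does for monotone algorithms.
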